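# Locally optimal corner designs for generalized linear models along the family of Kiefer $\Phi_k$-criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first order generalized linear model with intercept and binary factors is considered at a given parameter point. We ask for which values $k\in[0,\infty]$ a locally $\Phi_k$-optimal design is supported by the origin and the unit vectors, and we determine all sets of such values that can occur. Optimality of this support for one $k$ implies its D-optimality. Its E-optimality, for which an explicit condition is given, implies its optimality for every $k$. Between these two criteria there is no monotonicity. Apart from $\emptyset$, $\{0\}$ and $[0,\infty]$, the sets that occur are exactly the finite unions of compact intervals in $[0,\infty)$ which contain a neighbourhood of $0$. In the Poisson model three factors suffice for the support to be D- and $\Phi_2$-optimal but not A-optimal, and every finite pattern of optimality and non-optimality occurs for $k>1$.

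## 1. Introduction

Generalized linear models (GLMs), due to Nelder and Wedderburn (1972), include logistic, Poisson and gamma regression. Their Fisher information depends on the regression parameters, so designs are commonly optimized at a guessed parameter point (Chernoff (1953)). The result also depends on the criterion. Kiefer (1975) studied how an optimal design varies within the family of $\Phi_k$-criteria, which leads from D-optimality ($k=0$) through A-optimality ($k=1$) to E-optimality ($k=\infty$).

For binary factors, much attention has been paid to the saturated design supported by the origin and the unit vectors. It changes one factor at a time and was called the corner design by Kahle et al. (2016). Its local D-optimality was characterized for count data by Graßhoff et al. (2018) and, in the presence of interactions, by Kahle et al. (2016). For binary responses see Yang et al. (2016). Gaffke et al. (2019) obtained D- and A-optimality conditions for gamma models, and Yang et al. (2025) treated A-optimality for general GLMs. For classes of models with one continuous factor, Hu et al. (2015) obtained saturated optimal designs under a wide range of differentiable criteria.

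The closest work is Idais (2019), which allows arbitrary intensities. For a model without intercept, Theorem 6.1 of that paper characterizes the $\Phi_k$-optimality of a support on the coordinate axes by a condition in which $k$ does not appear. For the model with intercept, its Theorems 5.3 and 5.4 characterize the optimality of the corner design for $k=0$ and $k=1$. These two conditions differ, and the second is visibly the stronger. This raises a question which seems not to have been considered: at a given parameter point, what can be said about the set of all $k$ for which a corner design is $\Phi_k$-optimal? The two known cases suggest that the condition tightens as $k$ grows, so that the set is an interval $[0,k^*]$. We show that this is false, and we determine exactly which sets occur.

Section 2 introduces the model and the notation. In Section 3 we describe the optimal weights and bound the sensitivity function. Section 4 shows that the D-criterion imposes the weakest condition and the E-criterion the strongest. The characterization is proved in Section 5 (Theorem 5.1). In Section 6 we turn to the Poisson model, where optimality can already be lost and regained arbitrarily often (Theorem 6.2).

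## 2. Preliminaries

### 2.1. Model specification

Consider a GLM with $\nu\ge2$ binary factors, experimental region $\mathcal X=\{0,1\}^\nu$ and linear predictor $\eta=\beta_0+\sum_{i=1}^\nu\beta_ix_i$. If the response $Y$ has mean $\mu$, the intensity and the information matrix at $x\in\mathcal X$ are
$$u(x)=u(x,\beta)=\frac{(\mathrm d\mu/\mathrm d\eta)^2}{\operatorname{var}(Y)}>0,\qquad M(x)=u(x)f(x)f^{\mathsf T}(x),$$
where $f(x)=(1,x^{\mathsf T})^{\mathsf T}$. The parameter point $\beta$ is fixed and mostly suppressed. Changing the sign of the first component of $f$ affects neither the eigenvalues nor the Loewner order of information matrices. It is convenient to do so, and from now on
$$f(x)=(-1,x^{\mathsf T})^{\mathsf T}.$$

Coordinates of $\mathbb R^{\nu+1}$ are numbered $0,\dots,\nu$. The unit vectors of this space are $e_0,\dots,e_\nu$, and $\mathbf 1$ is the vector of ones. Let $x_0^*$ be the origin of $\mathcal X$, let $x_1^*,\dots,x_\nu^*$ be its unit vectors, and let $x_{ij}=x_i^*+x_j^*$ for $1\le i<j\le\nu$. Denote
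$$|x|=\sum_{i=1}^\nu x_i,\qquad q(x)=u(x)^{-1/2},\qquad q_i=q(x_i^*),\qquad f_i=f(x_i^*).$$
Then $f_0=-e_0$, $f_i=e_i-e_0$ for $i\ge1$, and
$$f(x)=(1-|x|)f_0+\sum_{i=1}^\nu x_if_i.\tag{2.1}$$

**Remark.** Every positive function $u$ on $\mathcal X$ is the intensity of some GLM. Take $\beta_0=0$ and $\beta_i=2^{i-1}$, so that $\eta$ separates the points of $\mathcal X$. Then take normal responses with unit variance and a smooth increasing inverse link whose derivative at $\eta(x)$ is $u(x)^{1/2}$.

### 2.2. Optimal designs

A design $\xi$ is a probability measure on $\mathcal X$, with information matrix $M(\xi)=\sum_x\xi(x)M(x)$. For nonsingular $M(\xi)$ let
$$\Phi_k(\xi)=\Big(\frac1{\nu+1}\operatorname{tr}M^{-k}(\xi)\Big)^{1/k},\qquad 0<k<\infty,$$
and let $\Phi_0$ and $\Phi_\infty$ be the limits. A design is locally $\Phi_k$-optimal if it minimizes $\Phi_k$.

We use the General Equivalence Theorem (Kiefer (1974); Pukelsheim (1993), Chapter 7) in two forms. For $0\le k<\infty$, the design $\xi^*$ is $\Phi_k$-optimal if and only if
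$$u(x)f^{\mathsf T}(x)M^{-k-1}(\xi^*)f(x)\le\operatorname{tr}M^{-k}(\xi^*)\quad\text{for all }x\in\mathcal X.\tag{2.2}$$
If the smallest eigenvalue $\lambda$ of $M(\xi^*)$ is simple, with eigenvector $h$, then $\xi^*$ is E-optimal if and only if
$$u(x)\big(h^{\mathsf T}f(x)\big)^2\le\lambda\,h^{\mathsf T}h\quad\text{for all }x\in\mathcal X.\tag{2.3}$$
In both cases equality holds on the support of an optimal design.

A *corner design* is a design with support $\{x_0^*,\dots,x_\nu^*\}$ and arbitrary positive weights. The object of this paper is the set
$$\mathcal K=\mathcal K(\beta)=\{k\in[0,\infty]:\text{ some corner design is locally }\Phi_k\text{-optimal at }\beta\}.$$

**Remark.** For finite $k$ the optimal information matrix is unique. Its entries $(i,j)$, $1\le i<j\le\nu$, all vanish only if no point with $|x|\ge2$ has positive weight. Hence for finite $k\in\mathcal K$ the optimal corner design is the only $\Phi_k$-optimal design.

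## 3. Optimal weights and sensitivity of corner designs

A corner design with weights $\omega_i$ has the information matrix $\sum_{i=0}^\nu v_i^{-1}f_if_i^{\mathsf T}$, where $v_i=q_i^2/\omega_i$. The inverse of this matrix is
$$\Sigma(v)=v_0\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}(0,v_1,\dots,v_\nu).$$
Throughout we write $t=k+1$. Equations for optimal weights on linearly independent regression vectors go back to Pukelsheim and Torsney (1991). We need them in the following normalization.

**Lemma 3.1.** *For every $t\ge1$ the system*
$$f_i^{\mathsf T}\Sigma(v)^tf_i=q_i^2\qquad(0\le i\le\nu)\tag{3.1}$$
*has a unique solution $v(t)\in(0,\infty)^{\nu+1}$, and this solution is real analytic in $t$. Denote $H(t)=\Sigma(v(t))^t$ and*
$$Q(x,t)=f^{\mathsf T}(x)H(t)f(x)=q_0^2+\sum_{i=1}^\nu x_i(q_i^2-q_0^2)+2\sum_{1\le i<j\le\nu}x_ix_jH_{ij}(t).\tag{3.2}$$
*Then $t-1\in\mathcal K$ if and only if*
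$$Q(x,t)\le q(x)^2\quad\text{for all }x\in\mathcal X\text{ with }|x|\ge2.\tag{3.3}$$
*In that case the optimal weights are proportional to $q_i^2/v_i(t)$.*

*Proof.* Take a design which is $\Phi_k$-optimal on the restricted region $\{x_0^*,\dots,x_\nu^*\}$. All its weights are positive, so equality holds in (2.2) at each $x_i^*$. After rescaling $v$ this is (3.1).

For uniqueness put $m_i=1/v_i$ and $M_m=\sum_im_if_if_i^{\mathsf T}$. Let $J$ be the Jacobian matrix of the map $m\mapsto(f_i^{\mathsf T}M_m^{-t}f_i)_i$. The formula for the derivative of a matrix function (Bhatia (1997), Theorem V.3.3) gives, in an orthonormal eigenbasis of $M_m$,
$$y^{\mathsf T}Jy=\sum_{a,b}\Delta_{ab}\,(M_y)_{ab}^2\qquad(y\in\mathbb R^{\nu+1}).$$
Here $\Delta_{ab}<0$ is the divided difference of $\lambda\mapsto\lambda^{-t}$ at the $a$th and $b$th eigenvalues. Since $M_y\ne0$ for $y\ne0$, the matrix $J$ is negative definite. The map is therefore injective on the convex set $(0,\infty)^{\nu+1}$, and analyticity follows from the implicit function theorem.

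The second equality in (3.2) follows from $x_i^2=x_i$, $H_{00}=q_0^2$ and $H_{ii}-2H_{0i}+H_{00}=q_i^2$. Finally, (3.3) is condition (2.2) for the best corner design. ∎

Note that $H(t)$ and $Q(x,t)$ depend on the intensities only through $q_0,\dots,q_\nu$. For $t=1$ and $t=2$ the system (3.1) is solved at once, and for $1\le i<j\le\nu$ we get
$$H_{ij}(1)=q_0^2,\qquad H_{ij}(2)=q_0^2+\frac{q_0(q_i+q_j)}{\sqrt{\nu+1}}.\tag{3.4}$$
With these values (3.3) reduces to Theorems 5.3 and 5.4 of Idais (2019). For other $t$ we have the following bounds, in which
$$q_E(x)=(|x|-1)q_0+\sum_{i=1}^\nu x_iq_i .$$

**Lemma 3.2.** *Let $t>1$. Then $H(t)$ has nonnegative entries, $H_{ii}(t)\le(q_0+q_i)^2$ for $i\ge1$, and*
$$Q(x,1)<Q(x,t)\le q_E(x)^2\quad\text{for all }x\text{ with }|x|\ge2.$$

*Proof.* Both upper bounds follow from the triangle inequality for the norm $(y^{\mathsf T}H(t)y)^{1/2}$, applied to $e_i=f_i-f_0$ and to (2.1).

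Write $\Sigma=\Sigma(v(t))$ and $M=\Sigma^{-1}$. The off-diagonal entries of $M$ are nonpositive, so $e^{-\tau M}$ has nonnegative entries for $\tau\ge0$. Hence so has $\Sigma^a=\Gamma(a)^{-1}\int_0^\infty\tau^{a-1}e^{-\tau M}\,\mathrm d\tau$ for every $a>0$.

By (3.2) and (3.4) it remains to show that $H_{ij}>H_{00}$ for $1\le i<j\le\nu$. For $t\ge2$ we have
$$H_{ij}=(v_0\mathbf 1+v_ie_i)^{\mathsf T}\Sigma^{t-2}(v_0\mathbf 1+v_je_j)>v_0^2\,\mathbf 1^{\mathsf T}\Sigma^{t-2}\mathbf 1=H_{00},$$
because $\Sigma^{t-2}$ has nonnegative entries and a positive diagonal.

For $1<t<2$ let $R(\tau)=(M+\tau I)^{-1}$ and use the representation
$$\Sigma^t=c\int_0^\infty\tau^{-t}\big(\Sigma-R(\tau)\big)\,\mathrm d\tau,\qquad c=\frac{\sin\pi(t-1)}{\pi}>0.$$
For $i\ge1$, row $i$ of the equation $(M+\tau I)R=I$ gives $R_{il}=R_{0l}/(1+\tau v_i)$ for all $l\ne i$. Hence
$$R_{ij}=\frac{R_{00}}{(1+\tau v_i)(1+\tau v_j)}<R_{00}.$$
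As $\Sigma_{ij}=\Sigma_{00}$, we obtain $H_{ij}-H_{00}=c\int_0^\infty\tau^{-t}(R_{00}-R_{ij})\,\mathrm d\tau>0$. ∎

Later we will locate $v(t)$ by the Poincaré–Miranda theorem (see Kulpa (1997)). It states that a continuous map $F$ from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for every $i$, the component $F_i$ is negative on the lower face and positive on the upper face in direction $i$.

## 4. The D- and E-criteria

We begin with the E-criterion. The argument uses the geometry of Elfving (1952), whose connection with E-optimality is familiar from polynomial regression (Pukelsheim and Studden (1993)).

**Theorem 4.1.** *The following statements are equivalent.*

*(i) $\infty\in\mathcal K$.*

*(ii) $q_E(x)\le q(x)$ for all $x\in\mathcal X$ with $|x|\ge2$.*

*(iii) For every design $\xi$ there is a design $\xi'$ concentrated on $\{x_0^*,\dots,x_\nu^*\}$ with $M(\xi)\le M(\xi')$ in the Loewner order.*

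*(iv) $\mathcal K=[0,\infty]$.*

*The E-optimal corner design then has the weights*
$$\omega_0^*=\frac{q_0}{\sigma}\Big((\nu+1)q_0+\sum_{i=1}^\nu q_i\Big),\qquad\omega_i^*=\frac{q_i(q_0+q_i)}{\sigma}\quad(1\le i\le\nu),$$
*where $\sigma=q_0^2+\sum_{i=1}^\nu(q_0+q_i)^2$.*

*Proof.* Ad (i)⇒(ii). Let $\Sigma(v)$ be the inverse information matrix of an E-optimal corner design. Its entries are positive. By Perron's theorem its largest eigenvalue $\sigma$ is simple and has a positive eigenvector $h$, which we scale so that $h^{\mathsf T}h=\sigma$. The eigenvalue equations read
$$(\sigma-v_i)h_i=v_0\mathbf 1^{\mathsf T}h=\sigma h_0\qquad(1\le i\le\nu),\tag{4.1}$$
so $h_i>h_0$. By (2.3) we have $|h^{\mathsf T}f(x)|\le q(x)$, with equality on the support. Thus $h_0=q_0$ and $h_i=q_0+q_i$. This gives $h^{\mathsf T}f(x)=q_E(x)$, and (ii) follows. The weights $\omega_i^*=q_i^2/v_i$ are obtained from (4.1).

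Ad (ii)⇒(iii). Let $|x|\ge2$, and put $z_0=|x|-1$ and $z_i=x_i$ for $i\ge1$. By (2.1) and the Cauchy–Schwarz inequality,
$$M(x)\le\frac{q_E(x)^2}{q(x)^2}\sum_{i=0}^\nu\frac{z_iq_i}{q_E(x)}M(x_i^*).$$
The numbers $z_iq_i/q_E(x)$ sum to one. Distributing the weight of each such $x$ over the points $x_i^*$ in these proportions yields $\xi'$.

Statement (iii) implies (iv) because every $\Phi_k$ is antitone in the Loewner order, and (iv) contains (i). ∎

**Theorem 4.2.** *(i) If $\mathcal K$ contains some $k\in(0,\infty]$, then it contains $[0,\varepsilon]$ for some $\varepsilon>0$. In particular, the equally weighted corner design is locally D-optimal whenever $\mathcal K\neq\emptyset$.*

*(ii) If $\infty\notin\mathcal K$, then $\mathcal K$ is a union of finitely many compact intervals in $[0,\infty)$, some of which may be single points.*

*Proof.* Ad (i). By Theorem 4.1 we may assume $k<\infty$. Lemmas 3.1 and 3.2 give $Q(x,1)<Q(x,k+1)\le q(x)^2$ for $|x|\ge2$. By continuity, (3.3) holds for all $t$ close to $1$.

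Ad (ii). Suppose that $k_n\in\mathcal K$ and $k_n\to\infty$, and let $\xi_n$ be the optimal corner designs. Since $(\nu+1)^{-1/k}\Phi_\infty\le\Phi_k\le\Phi_\infty$, we have $\Phi_\infty(\xi_n)\le(\nu+1)^{1/k_n}\Phi_\infty(\xi)$ for every design $\xi$. A limit point of $(\xi_n)$ is then an E-optimal corner design, contrary to the assumption. So $\mathcal K$ is bounded. On a compact interval each of the finitely many analytic functions $Q(x,\cdot)-q(x)^2$ vanishes identically or has finitely many zeros. The assertion follows from (3.3). ∎

**Remark.** Part (i) is a property of the corner and fails for other saturated supports. Let $\nu=3$, let $u=1$ on the half fraction $\{000,110,101,011\}$, and let $u$ be sufficiently small at the unit vectors. By (2.2), the half fraction supports a D-optimal design if and only if $1/u(111)\ge1$. It supports an A-optimal design as soon as $1/u(111)\ge\frac12+\frac{3}{2\sqrt{21}}\approx0.83$.

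## 5. Intermediate criteria

In this section we show that Theorems 4.1 and 4.2 contain all restrictions on $\mathcal K$. The construction uses many background factors and a few pairs of factors. The background determines the shape of the function $H_{ij}(t)$ belonging to a pair. Each pair is then used to remove one open interval from $\mathcal K$.

Fix positive numbers $c_1,\dots,c_L$ and $r_1,\dots,r_J$, not necessarily distinct. For an integer $N\ge3$ consider $\nu=LN+2J$ factors, divided into $L+J$ groups. The $l$th background group consists of $N$ factors with $q_i^2=c_l$. The $j$th pair consists of two factors $i,i'$ with $q_i^2=q_{i'}^2=r_j$. Let
$$\varepsilon=\frac1{N\log N},\qquad q_0^2=N\varepsilon^2,\qquad S(t)=\sum_{l=1}^Lc_l^{1-2/t}.$$
For the $j$th pair define
$$\psi_{j,N}(t)=\frac{H_{ii'}(t)}{\varepsilon},\qquad\psi_j(t)=\frac{t\,r_j^{1-1/t}}{\sqrt{S(t)}}.$$

**Lemma 5.1.** *As $N\to\infty$ the following holds for every $j$.*

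*(i) $\psi_{j,N}\to\psi_j$ and $\psi_{j,N}'\to\psi_j'$ uniformly on compact subsets of $(1,\infty)$.*

*(ii) $\psi_{j,N}\le\psi_j+o(1)$ uniformly on $[1,T]$, for every $T>1$.*

*(iii) There is $\gamma>0$ such that $\psi_{j,N}(t)\ge\gamma\min(t,\log N)$ for all large $N$ and all $t\ge2$.*

*Proof.* Ad (i) and (ii). Let $p_g$ be the common value of $q_i^2$ in group $g$, and choose $R>1$ such that all $p_g$ lie in $(1/R,R)$. Consider $t\in[1,T]$ and vectors $v$ in the box
$$v_0=\rho\varepsilon,\quad0\le\rho\le2R^{T/2},\qquad v_i=y_g\in[1/R,R]\ \text{ for }i\text{ in group }g.$$
We first expand $\Sigma^t=\Sigma(v)^t$ uniformly on this set. By continuity we may assume $\rho>0$.

Put $d_0=0$, $d_i=v_i$ for $i\ge1$, and $G(\zeta)=\sum_{i=0}^\nu(\zeta-d_i)^{-1}$. The Sherman–Morrison formula gives
$$\big((\zeta I-\Sigma)^{-1}\big)_{ab}=\frac{\delta_{ab}}{\zeta-d_a}+\frac{v_0}{(\zeta-d_a)(\zeta-d_b)(1-v_0G(\zeta))}.\tag{5.1}$$
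Let $\mathcal C$ be a fixed contour around $[1/R,R]$ in the open right half-plane. The matrix $v_0\mathbf 1\mathbf 1^{\mathsf T}$ has norm $O(N\varepsilon)=o(1)$. Hence $\nu$ eigenvalues of $\Sigma$ lie inside $\mathcal C$, and the remaining eigenvalue $\sigma_0>0$ tends to zero. It satisfies $v_0G(\sigma_0)=1$, that is,
$$\sigma_0\Big(1+v_0\sum_{i\ge1}\frac1{v_i-\sigma_0}\Big)=v_0.\tag{5.2}$$
Thus $\sigma_0=v_0(1+o(1))$. A corresponding eigenvector $w$ has entries $w_0=1$ and $w_i=\sigma_0/(\sigma_0-v_i)=O(\varepsilon)$, so $w^{\mathsf T}w=1+o(1)$. We have
$$\Sigma^t=\sigma_0^t\,\frac{ww^{\mathsf T}}{w^{\mathsf T}w}+\frac1{2\pi\mathrm i}\oint_{\mathcal C}\zeta^t(\zeta I-\Sigma)^{-1}\,\mathrm d\zeta.\tag{5.3}$$

On $\mathcal C$ we have $v_0G=O(N\varepsilon)$. The entry $(0,0)$ of (5.1) therefore equals
$$\zeta^{-1}+v_0\zeta^{-2}+v_0^2\zeta^{-2}G(\zeta)+O(N^2\varepsilon^3),$$
and its first two terms contribute nothing to the integral. In the other entries we replace $(1-v_0G)^{-1}$ by $1+o(1)$. With $\theta_N(t)=N^{1-t}(\log N)^{2-t}$, the residue theorem yields
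$$\begin{aligned}
f_0^{\mathsf T}\Sigma^tf_0/q_0^2&=\rho^2\sum_{l=1}^Ly_l^{t-2}+\rho^t\theta_N(t)(1+o(1))+o(1),\\
f_i^{\mathsf T}\Sigma^tf_i&=y_g^t+o(1)\qquad\text{for }i\text{ in group }g,\\
(\Sigma^t)_{ii'}/\varepsilon&=\rho\,t\,y_g^{t-1}+o(1)\qquad\text{if group }g\text{ is the pair }i,i'.
\end{aligned}\tag{5.4}$$
The sum in the first line runs over the background groups.

Let $N$ be large. The left side of the first line vanishes at $\rho=0$ and exceeds $1$ at $\rho=2R^{T/2}$. The second line is smaller than $p_g$ at $y_g=1/R$ and larger than $p_g$ at $y_g=R$. By the Poincaré–Miranda theorem the box contains a solution of (3.1), and by Lemma 3.1 this solution is $v(t)$.

For this solution (5.4) gives $y_g\to p_g^{1/t}$ and $\rho^2S(t)\le1+o(1)$, uniformly on $[1,T]$. The third line of (5.4) now proves (ii). On $[t_0,T]$ with $t_0>1$ we have $\theta_N\to0$. Hence $\rho\to S^{-1/2}$ and $\psi_{j,N}\to\psi_j$ uniformly there.

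It remains to treat the derivatives. Let $(t,\rho,y)$ range over a small fixed complex neighbourhood of the compact curve
$$\big\{\big(t,S(t)^{-1/2},(p_g^{1/t})_g\big):t_0\le t\le T\big\}.$$
By Rouché's theorem, (5.2) has for large $N$ exactly one solution with $|\sigma_0/v_0-1|<1/2$. It is holomorphic in $(\rho,y)$ and equals $v_0(1+o(1))$. So the right side of (5.3) extends holomorphically, and the estimates leading to (5.4) remain valid, with $\theta_N\to0$ uniformly. By Cauchy's inequalities the first partial derivatives of the left sides of (5.4) converge to those of their limits.

The limiting system is $\rho^2\sum_ly_l^{t-2}=1$, $y_g^t=p_g$. Its Jacobian matrix with respect to $(\rho,y)$ is triangular and nonsingular along the curve. Implicit differentiation shows that $\rho'(t)$ and $y_g'(t)$ converge uniformly to the derivatives of their limits. By the chain rule so does $\psi_{j,N}'(t)$.

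Ad (iii). Let $t\ge2$ and $v=v(t)$. By uniqueness $v_i=v_{i'}=y$, say. Then $e_i-e_{i'}$ is an eigenvector of $\Sigma$ with eigenvalue $y$, so $H_{ii}-H_{ii'}=y^t$. Jensen's inequality for the unit vector $(e_i+e_{i'})/\sqrt2$ gives $H_{ii}+H_{ii'}\ge(y+2v_0)^t$. Consequently
$$H_{ii'}\ge t\,v_0\,y^{t-1}.$$
If $H_{ii'}\ge r_j/4$, the assertion is clear. Otherwise, since $H_{0i}\ge0$, we have $r_j\le y^t+H_{ii'}+q_0^2$, and so $y^t\ge r_j/2$ for large $N$.

Let $V=\max(1,v_1,\dots,v_\nu)$. Jensen's inequality and Lemma 3.2 give $v_a^t\le H_{aa}\le(q_0+q_a)^2$ for $a\ge1$. Thus $V\le V^t\le C$ with $C$ independent of $N$ and $t$, and
$$\psi_{j,N}(t)\ge\frac{r_j}{2C}\cdot\frac{t\,v_0}{\varepsilon}.$$
If $t(\nu+1)v_0\ge1$, the right side is at least a positive constant times $\log N$. If not, the largest eigenvalue of $\Sigma$ is at most $V(1+1/t)$, and therefore
$$N\varepsilon^2=H_{00}=v_0^2\,\mathbf 1^{\mathsf T}\Sigma^{t-2}\mathbf 1\le3C(\nu+1)v_0^2.$$
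Then $v_0/\varepsilon$ is bounded away from zero, and $\psi_{j,N}(t)$ is at least a positive constant times $t$. ∎

We can now state the main result.

**Theorem 5.1.** *A set $K\subseteq[0,\infty]$ equals $\mathcal K(\beta)$ for some $\nu\ge2$, some first order GLM with intercept on $\{0,1\}^\nu$ and some parameter point $\beta$ if and only if $K$ is one of the sets $\emptyset$, $\{0\}$, $[0,\infty]$, or*
$$K=[0,a_1]\cup[b_1,a_2]\cup\dots\cup[b_{m-1},a_m]\tag{5.5}$$
*with $m\ge1$ and $0<a_1<b_1\le a_2<\dots<b_{m-1}\le a_m<\infty$.*

*Proof.* Necessity follows from Theorems 4.1 and 4.2. For sufficiency it is enough, by the remark in Section 2.1, to exhibit a positive function $q$ on $\mathcal X$. Take any $q_0,\dots,q_\nu$, and for $|x|\ge2$ let $q(x)^2$ be $Q(x,1)/2$, $Q(x,1)$ or $q_E(x)^2$. By Lemma 3.2 and Theorem 4.1 these three choices give $\emptyset$, $\{0\}$ and $[0,\infty]$, respectively.

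Now let $K$ have the form (5.5) and put $\tau=a_m+1$. In the variable $t$, condition (3.3) has to fail exactly on the gaps $(a_i+1,b_i+1)$ and on the ray $(\tau,\infty)$.

*The background.* Choose an integer $n\ge5\tau^2$. Let the list $c_1,\dots,c_L$ contain the number $2^{-l}$ exactly $\binom nl$ times, for $0\le l\le n$. With $s=1/t$ we get $S=(1+2^{2s-1})^n$. The limit function of a pair with value $r$ is thus given by
$$\log\psi=-\log s+(1-s)\log r-\frac n2\log(1+2^{2s-1}).\tag{5.6}$$
On $[1/\tau,1]$ its second derivative with respect to $s$ is at most $\tau^2-n(\log4)^2/9<0$.

Given $1<a<b\le\tau$, there is exactly one $r>0$ with $\psi(a)=\psi(b)$, because (5.6) is affine in $\log r$. We call a pair with this value adapted to $(a,b)$. By strict concavity,
$$\psi>\psi(a)\ \text{ on }(a,b),\qquad\psi<\psi(a)\ \text{ on }[1,a)\cup(b,\tau],\qquad\psi'(a)>0>\psi'(b).$$
Let $\psi_N$ be the corresponding function of Lemma 5.1. For large $N$, part (i) of that lemma shows that $\psi_N$ is strictly monotone on fixed neighbourhoods of $a$ and $b$. On the rest of $[1,\tau]$, parts (i) and (ii) determine the signs of $\psi_N-\psi_N(a)$ and $\psi_N-\psi_N(b)$. Hence there are $a_N\to a$ and $b_N\to b$ such that
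$$\begin{aligned}
\{t\in[1,\tau]:\psi_N(t)>\psi_N(a)\}&=(a,b_N)\qquad\text{if }b<\tau,\\
\{t\in[1,\tau]:\psi_N(t)>\psi_N(b)\}&=(a_N,b).
\end{aligned}\tag{5.7}$$

*The gaps.* To every pair $j$ we attach a point $t_j$. For each gap $(a,b)$ choose $a<a'<b'<b$ and introduce two pairs. The first is adapted to $(a,b')$ and has $t_j=a$. The second is adapted to $(a',b)$ and has $t_j=b$. By (5.7), for large $N$ the two sets $\{t\in[1,\tau]:\psi_{j,N}(t)>\psi_{j,N}(t_j)\}$ overlap, and their union is exactly $(a,b)$.

*The ray.* Introduce a last pair with $r_J=1$ and $t_J=\tau$. By (5.6) we have $\psi_J'>0$ on $[1,\infty)$. Choose $T>\max(2,\tau)$ with $\gamma T>\psi_J(\tau)+1$. Apply Lemma 5.1 (i) and (ii) on $[1,T]$, and Lemma 5.1 (iii) on $[T,\infty)$. For large $N$ this gives
$$\{t\ge1:\psi_{J,N}(t)>\psi_{J,N}(\tau)\}=(\tau,\infty).$$

*The intensities.* Fix such an $N$. This determines $q_0,\dots,q_\nu$ and hence $Q$. If $i,i'$ is the $j$th pair, put $q(x_{ii'})^2=Q(x_{ii'},t_j)$. At all other points with $|x|\ge2$ put $q(x)=q_E(x)$. By Lemma 3.2 these other points never violate (3.3). By (3.2) the point $x_{ii'}$ violates it exactly when $\psi_{j,N}(t)>\psi_{j,N}(t_j)$. Therefore $\mathcal K\cap[0,\infty)=K$, and $\infty\notin\mathcal K$ by Theorem 4.1. ∎

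**Remark.** In particular, for distinct $k,k'\in(0,\infty)$ the $\Phi_k$-optimality of the corner support does not imply its $\Phi_{k'}$-optimality. Isolated points are also possible. For example, $\mathcal K=[0,\frac12]\cup\{1\}$ occurs, and then a corner design is A-optimal while every nearby criterion requires a point outside the corner.

## 6. Poisson model

The link function in Theorem 5.1 depends on the set $K$. In this section the link is fixed. We consider the Poisson model with intensity $u(x,\beta)=\exp(\beta_0+\sum_i\beta_ix_i)$. The set $\mathcal K$ does not depend on $\beta_0$, so we take $\beta_0=0$. Then $q_0=1$, $q_i=e^{-\beta_i/2}$ and $q(x)=\prod_iq_i^{x_i}$. By (3.2), the inequality in (3.3) at the point $x_{ij}$ reads
$$2H_{ij}(t)\le(q_i^2-1)(q_j^2-1).\tag{6.1}$$

First we note that the region of E-optimality is the region of D-optimality of Graßhoff et al. (2018), dilated by the factor two.

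**Corollary 6.1.** *In the Poisson model, $\infty\in\mathcal K(\beta)$ if and only if $0\in\mathcal K(\beta/2)$. Both statements are equivalent to*
$$(e^{-\beta_i/2}-1)(e^{-\beta_j/2}-1)\ge2\qquad(1\le i<j\le\nu).\tag{6.2}$$

*Proof.* By Theorem 4.1, Lemma 3.1 and (3.4), the two statements say that
$$(|x|-1)^d+\sum_ix_iq_i\le\prod_iq_i^{x_i}\qquad(|x|\ge2),$$
with $d=1$ and $d=2$, respectively. For $|x|=2$ both reduce to (6.2). Conversely, (6.2) forces $q_i>1$ for all $i\ge1$. Expanding the product in the numbers $q_i-1$ gives
$$\prod_iq_i^{x_i}\ge1+\sum_ix_i(q_i-1)+|x|(|x|-1)=(|x|-1)^2+\sum_ix_iq_i.\qquad∎$$

Monotonicity in $k$ already fails for three factors.

**Theorem 6.1.** *Consider the Poisson model with $\nu=3$, $\beta_1=\beta_2=-\log3$ and $\beta_3=-\log(446^2\cdot447/484)$. Then $0,2\in\mathcal K$ and $1,\infty\notin\mathcal K$.*

*Proof.* Here $q_1=q_2=\sqrt3$ and $q_3>400$. Hence $q_E(x)\le q(x)$ at all points with $|x|\ge2$ and $x_3=1$. By Lemma 3.2 and (6.1), condition (3.3) reduces to $H_{12}(t)\le2$. By (3.4) we have $H_{12}(1)=1$ and $H_{12}(2)=1+\sqrt3$. So $0\in\mathcal K$ and $1\notin\mathcal K$, and $\infty\notin\mathcal K$ by Theorem 4.1.

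For $v=(1,11,11,446)$ and $\Sigma=\Sigma(v)$ we find
$$f_0^{\mathsf T}\Sigma^3f_0=\mathbf 1^{\mathsf T}\Sigma\mathbf 1=484,\qquad f_i^{\mathsf T}\Sigma^3f_i=v_i^2(1+v_i)=484\,q_i^2\quad(i=1,2,3).$$
Thus $H(3)=\Sigma^3/484$. Since
$$(\Sigma^3)_{12}=(\mathbf 1+11e_1)^{\mathsf T}\Sigma(\mathbf 1+11e_2)=935<2\cdot484,$$
we get $2\in\mathcal K$. ∎

With more factors any finite pattern can be prescribed beyond the A-criterion. The effects and their multiplicities will be read off from the convex function in the next lemma.

**Lemma 6.1.** *Let $s_1,\dots,s_m\in(0,\frac12)$ be distinct and let $\epsilon_1,\dots,\epsilon_m\in\{-1,1\}$. There are $\delta>0$ and finitely many pairs $(\alpha_l,z_l)$, with distinct $z_l>0$ and with $\alpha_l<2z_l$, such that $A(r)=\max_l(\alpha_l-z_lr)$ satisfies*
$$A(2s_j)-A(3s_j)=1+\epsilon_j\delta,\qquad A(2s_j)>2+2\delta\qquad(1\le j\le m).\tag{6.3}$$

*Proof.* Let $\ell(r)=4-2r$ for $r\ge1$, and extend $\ell$ to $(0,1)$ by $\ell(r)=1+\ell(3r/2)$. This function is continuous, convex and strictly decreasing, with $\ell(1)=2$ and $\ell(2)=0$. For $0<\theta<1$ the function
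$$A_0(r)=(1-\theta)\ell(r)-\theta\log_{3/2}r$$
is strictly convex and strictly decreasing. It satisfies $A_0(2)<0$ and $A_0(2s_j)-A_0(3s_j)=1$. Fix $\theta$ so small that $A_0(2s_j)>2$ for all $j$.

Let $P$ consist of the points $2s_j$, $3s_j$ and $2$. Working downwards from the largest point, define a function $B$ on $P$ with $B(2s_j)-B(3s_j)=\epsilon_j$ for all $j$. For small $\delta>0$ the piecewise linear interpolant of $A_0+\delta B$ on $P$ has negative and strictly increasing slopes, is negative at $2$, and satisfies (6.3). Let $\alpha_l-z_lr$ be its affine pieces. By convexity the interpolant is their maximum. In particular each piece is negative at $r=2$. ∎

**Theorem 6.2.** *Let $K_+$ and $K_-$ be disjoint finite subsets of $(1,\infty)$. Then there are $\nu$ and $\beta_1,\dots,\beta_\nu<0$ such that, in the Poisson model, $K_+\subseteq\mathcal K(\beta)$ and $K_-\cap\mathcal K(\beta)=\emptyset$. In particular, the number of connected components of $\mathcal K$ is unbounded over Poisson models.*

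*Proof.* We may assume that $K_+\cup K_-$ is not empty. Apply Lemma 6.1 to the numbers $s=1/(k+1)$, with sign $+1$ for $k\in K_+$ and sign $-1$ for $k\in K_-$. Number the resulting pairs by $l=3,\dots,L$ so that $z_3<\dots<z_L$. Fix $\kappa>0$ with $\kappa>z_l-\alpha_l$ for all $l$. Let $\Lambda$ be a large parameter and put $W=\Lambda^\kappa$.

The factors form groups $g=1,\dots,L$. Group $g$ has $n_g$ factors, each with $q_i^2=e^{-\beta_i}=p_g$, where
$$n_1=n_2=1,\qquad p_1=1+\frac{2(1+\Lambda^{-1})}{W-1},\qquad p_2=W,$$
$$n_l=\lceil W\Lambda^{\alpha_l-z_l}\rceil,\qquad p_l=W\Lambda^{z_l}\qquad(3\le l\le L).$$
Groups $1$ and $2$ consist of the factors $1$ and $2$. Fix $k\in K_+\cup K_-$ and put $t=k+1$ and $s=1/t$. All limits refer to $\Lambda\to\infty$. We write $\sim$ if a ratio tends to one, and $\asymp$ if it stays between positive constants.

*The spectrum.* Put $R=(2^tL)^{1/2}$ and consider vectors $v$ in the box
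$$v_0=\rho\,W^{s-1}\Lambda^{-A(2s)/2},\quad\rho\in[1/R,R],\qquad v_i=y_g\in[\tfrac12p_g^s,2p_g^s]\ \text{ for }i\text{ in group }g.$$
The following estimates are uniform on this box. We have $y_1\asymp1$ and $y_g/y_{g+1}\to0$. Moreover $n_gv_0/y_g\to0$ for all $g\ge1$. This is clear for $g=1,2$. For $l\ge3$ it follows from $A(2s)\ge\alpha_l-2z_ls$, since
$$n_lv_0/y_l\asymp\Lambda^{\alpha_l-z_l-z_ls-A(2s)/2}\le\Lambda^{\alpha_l/2-z_l}.$$

We use the secular equation of a rank-one perturbation (Golub (1973)). Regard the coordinate $0$ as a group with $n_0=1$ and $y_0=0$. A nonzero vector which is supported in group $g$ and has sum zero is an eigenvector of $\Sigma=\Sigma(v)$ with eigenvalue $y_g$. Let $P_g$ be the orthogonal projection onto the span of these vectors. The other $L+1$ eigenvalues solve
$$\sum_{h=0}^L\frac{n_hv_0}{\sigma-y_h}=1,$$
and their eigenvectors have the entries $(\sigma-y_h)^{-1}$ in group $h$.

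If $\sigma-y_g\in[\frac12n_gv_0,2n_gv_0]$, then $|\sigma-y_h|\ge\frac12\max(y_g,y_h)$ for all $h\ne g$, so the terms with $h\ne g$ tend to zero. Hence the roots $\sigma_0,\dots,\sigma_L$ satisfy
$$\sigma_g-y_g\sim n_gv_0,\qquad\sum_{h=0}^L\frac{n_h}{(\sigma_g-y_h)^2}\sim\frac1{n_gv_0^2}.$$
Scale the eigenvector $w_g$ of $\sigma_g$ so that its entry $0$ equals one. Its entries in group $h\ge1$ are then $1+b_{gh}$, where
$$b_{gh}=\frac{y_h}{\sigma_g-y_h}\sim\begin{cases}y_h/y_g,&h<g,\\ y_g/(n_gv_0),&h=g,\\ -1,&h>g.\end{cases}\tag{6.4}$$
We obtain
$$\Sigma^t=\sum_{g=0}^L\pi_gw_gw_g^{\mathsf T}+\sum_{g=1}^Ly_g^tP_g,\qquad\pi_g\sim n_gv_0^2\sigma_g^{t-2}.$$
Here $\pi_0\sim v_0^t$, $\pi_1\asymp v_0^2$ and $\pi_2\asymp W^{-1}\Lambda^{-A(2s)}$ tend to zero, while
$$\pi_l\sim\rho^2\,(y_l/p_l^s)^{t-2}\,\Lambda^{\alpha_l-2z_ls-A(2s)}\qquad(l\ge3).\tag{6.5}$$
The exponents of $\Lambda$ in (6.5) are nonpositive, and at least one of them is zero.

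*The optimal weights.* By (6.5), for large $\Lambda$ the number $f_0^{\mathsf T}\Sigma^tf_0=\sum_g\pi_g$ is smaller than $1$ at $\rho=1/R$ and larger than $1$ at $\rho=R$. For $i$ in group $h\ge1$ we have
$$f_i^{\mathsf T}\Sigma^tf_i=y_h^t\Big(1-\frac1{n_h}\Big)+\sum_{g=0}^L\pi_gb_{gh}^2\sim y_h^t.$$
Indeed $\pi_hb_{hh}^2\sim y_h^t/n_h$. The other terms of the sum are $o(1)$ if $h=1$, and they are $O(1)=o(y_h^t)$ if $h\ge2$. Thus $f_i^{\mathsf T}\Sigma^tf_i-p_h$ is negative on the lower face and positive on the upper face in direction $y_h$. By the Poincaré–Miranda theorem and Lemma 3.1, the solution $v(t)$ lies in the box. From now on $v=v(t)$, so that $\sum_g\pi_g=1$.

*The point $x_{12}$.* For $i$ in group $h\ge2$,
$$H_{1i}(t)-1=\sum_{g=0}^L\pi_g\big((1+b_{g1})(1+b_{gh})-1\big).\tag{6.6}$$
Let $h=2$. By (6.4) the terms $g=0,1$ are $O(v_0)$, and the term $g=2$ is $O(v_0y_2^{t-1})$. All three are $O(\Lambda^{-A(2s)/2})$. A term with $g=l\ge3$ is asymptotic to
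$$\pi_l\,y_2/y_l\asymp\Lambda^{\alpha_l-3z_ls-A(2s)}.$$
By (6.3) the sum of the latter terms dominates, and
$$H_{12}(t)-1\asymp\Lambda^{A(3s)-A(2s)}=\begin{cases}\Lambda^{-1-\delta},&k\in K_+,\\ \Lambda^{-1+\delta},&k\in K_-.\end{cases}$$
By the choice of $p_1$, condition (6.1) at $x_{12}$ is $H_{12}(t)-1\le\Lambda^{-1}$. For large $\Lambda$ it therefore holds if $k\in K_+$ and fails if $k\in K_-$.

*The other points.* Let $i$ belong to a group $l\ge3$. In (6.6) the terms with $g\ne l$ are bounded, and the term $g=l$ is $O(v_0y_l^{t-1})=O(\Lambda^{z_l(1-s)})$. Hence $H_{1i}(t)=o(\Lambda^{z_l})$, whereas $(p_1-1)(p_l-1)\ge2\Lambda^{z_l}$. So (6.1) holds at $x_{1i}$ for large $\Lambda$.

For every remaining point with $|x|\ge2$, the set $I=\{i\ge2:x_i=1\}$ has at least two elements. For large $\Lambda$ we have $1<q_1\le2$ and $q_i\ge4$ for all $i\ge2$. Therefore
$$q_E(x)\le|I|+2+\sum_{i\in I}q_i\le2\sum_{i\in I}q_i\le\prod_{i\in I}q_i\le q(x),$$
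and the inequality in (3.3) holds at $x$ by Lemma 3.2.

As $K_+\cup K_-$ is finite, one value of $\Lambda$ serves for all $k$. Lemma 3.1 completes the proof. ∎

**Remark.** The constructions in Theorems 5.1 and 6.2 use many factors and very unequal intensities. They show which implications between the criteria are false in general, and say nothing about how often optimality is regained at moderate parameter values. We have not determined whether $\mathcal K$ is always an interval for $\nu=2$, nor which patterns the Poisson model admits within $0<k<1$.
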